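# Minimum Concave Cost Flows in Networks of Bounded Width with Few Ports: the Optimal Number of Cost Evaluations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the uncapacitated minimum cost flow problem with $\mu$ sources and sinks, in which $k$ arcs have nondecreasing concave costs and the others have nonnegative linear costs. Suppose that the linear part of the network can be cut by $p$ nodes, that it meets the nonlinear part in at most $t$ nodes, and that at most $q$ sources and sinks lie outside it. For fixed $p,t\ge2$ and $q$ we give a strongly polynomial algorithm using $O(k\mu^{p-\lceil p/t\rceil})$ evaluations of the concave costs. Neither $k$ nor the number of sources has to be fixed. If the costs are accessible only by evaluation, this order is optimal for all $p,t\ge 2$, $q\ge1$ and $k\ge t$. For one nonlinear arc, a fixed number $h$ of sources and $m$ sinks, the optimal order is $m^{\lceil h/2\rceil}$, against $m^h$ for the method of Tuy, Ghannadan, Migdalas and Värbrand.

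**Key words:** Concave cost network flow, strongly polynomial algorithm, parametric transshipment problem, maximum principle, oracle lower bound.

## 1. Introduction

Let $G$ be a directed graph with $r$ nodes and $n$ uncapacitated arcs, parallel arcs being allowed. Node $j$ has a demand $d_j$, and the demands add up to zero. The $h$ *sources* ($d_j<0$) and the $m$ *sinks* ($d_j>0$) are the *terminals*. We put $\mu=h+m\ge2$ and write $s$ for the total supply.

There are $k\ge1$ *black* arcs. The cost $g_a:R_+\to R_+$ of a black arc $a$ is concave and nondecreasing, with $g_a(0)=0$, and may jump at $0$. The other arcs are *white*, and each has a unit cost, or *length*, $c_a\ge0$. The *demand vector* of a flow $x\ge0$ lists its net inflows at the nodes. We assume that some flow has demand vector $d$, and call such flows *feasible*. The problem is

**MCCNFP:** among the feasible flows, minimize
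$$\sum_{a\text{ black}}g_a(x_a)+\sum_{a\text{ white}}c_ax_a .$$

MCCNFP is NP-hard, but two classes of instances on arbitrary graphs are known to be tractable. For fixed $\mu$ there is the send-and-split method of Erickson, Monma and Veinott [2]. For fixed $h$ and $k$ the problem is denoted by $FP(h;k)$. After work on $FP(1;1)$ in [4], [5], [12], Tuy, Ghannadan, Migdalas and Värbrand [13] proved that $FP(h;k)$ is strongly polynomially solvable (see also [11], [14]). Their algorithm inspects the $\binom{m+2k+h-2}{h+k-1}$ dual feasible trees of a transportation problem, so its bound on the number of evaluations has order $m^{h+k-1}$. We know of no smaller exponent for general $h,k$. The bounds in terms of edge directions of Onn and Rothblum [8] and Michini and Wang [6] do not supply one, since that transportation network already has of the order of $m^{h+k}$ cycles.

Our purpose is to enlarge this tractable class, to lower the exponent, and to show that the new exponent is exact. We use the following notions.

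- A *port* is a node incident with arcs of both colours.
- A *black terminal* is a terminal incident with black arcs only.
- An *inlet* is a node that is left by a white arc and is a source or the head of a black arc. An *outlet* is a node that is entered by a white arc and is a sink or the tail of a black arc.
- The *width* of $G$ is the least size of a node set meeting every directed white path from an inlet to an outlet, one-node paths included.

Let $WP(p,t,q)$ denote MCCNFP on networks with width at most $p$, at most $t$ ports and at most $q$ black terminals, where $p,t\ge2$. Define
$$e(p,t)=p-\lceil p/t\rceil=\lfloor p(1-1/t)\rfloor ,$$
which is nondecreasing in both arguments. Constants in $O(\cdot)$ and $\Omega(\cdot)$, and quantities called *bounded*, depend only on $p,t,q$.

We solve $WP(p,t,q)$ in strongly polynomial time with $O(k\mu^{e(p,t)})$ evaluations (Theorem 1). Both $h$ and $k$ may grow. For example, any number of plants and customers may be linked by white arcs to $p$ depots, $t$ of which are joined by an arbitrarily large black trunk network. For $q\ge1$ and $k\ge t$, we prove that an algorithm which learns the black costs only by evaluating them needs this order of evaluations (Theorem 2).

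The inlets themselves meet all the paths in question, so $FP(h;k)$ is contained in $WP(h+k,2k,2k)$. The exponent $h+k-1$ of [13] therefore becomes
$$h+k-\left\lceil\frac{h+k}{2k}\right\rceil .$$
This is never larger, and is strictly smaller when $h>k$. For $k=1$ it equals $\lceil h/2\rceil$ and is optimal.

From [13] we take the colouring of the arcs, the reduction by shortest paths, the perturbation of the lengths, and the idea of minimizing over the vertices of parametric cells. The main new ingredients are a count of the cells that actually occur and a construction that attains it.

Section 2 replaces the white part of $G$ by a network with boundedly many hubs. Section 3 counts the cells of a parametric problem on that network, and Section 4 turns the count into an algorithm. The lower bound is proved in Section 5. Section 6 states what remains open.

## 2. The Reduced Network

We use two results from [2]. First, under our assumptions there is an optimal flow whose support is a forest. Second, on a network with $k$ arcs, $O(k)$ nodes and boundedly many terminals, send-and-split finds an optimal flow, or detects infeasibility, with $O(1+k\log k)$ operations and $O(k)$ evaluations.

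Let $V$ be the set of nodes incident with white arcs. We assume $V\neq\emptyset$, since otherwise send-and-split applies directly. Let $P$ be the set of ports; if there is none, an arbitrary node of $V$ is treated as a port. Let $C\subseteq V$ be a set that realizes the width. By Menger's theorem, $C$ is found with at most $p+1$ searches for an augmenting path, in time $O(r+n)$. The nodes of $Q=C\cup P$ are called *hubs*, and the terminals in $V\setminus Q$ are called *satellites*.

The *reduced network* $H$ has the hubs and satellites as its nodes. It has an arc $(i,j)$, $i\ne j$, whenever $G$ has a white path from $i$ to $j$ and one of the following holds:

- $i$ and $j$ are hubs;
- $i\in C$ and $j$ is a satellite sink;
- $i$ is a satellite source and $j\in C$.

The length $l_{ij}$ is that of a shortest such path. Every remaining ordered pair of distinct hubs is joined by an *artificial* arc of length $M$, where $M$ exceeds the total length of the nonartificial arcs. Boundedly many shortest path computations [3] construct $H$ in time $O(r\log r+n)$.

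Let $W$ be the set of vectors $w$, indexed by the nodes of $G$, such that
$$\sum_jw_j=0,\qquad w_j=d_j\ \ (j\in V\setminus P),\qquad w_j=0\ \ (j\notin V).$$
The white part of a feasible flow has its demand vector in $W$. Every $w\in W$ vanishes outside $H$, and $d-w$ vanishes outside the bounded set $B$ of ports and black terminals.

**PROPOSITION 1.** *(i) Let $w$ be the demand vector of the white part of a feasible flow. Then $H$ has a flow with demand vector $w$. Every cheapest such flow avoids the artificial arcs and costs no more than that white part.*

*(ii) A flow in $H$ that avoids the artificial arcs can be converted, in time $O(r+n)$, into a white flow in $G$ with the same demand vector and cost.*

*Proof.* (i) Decompose the white part into cycles, which we discard, and paths from nodes $i$ with $w_i<0$ to nodes $j$ with $w_j>0$. Such an $i$ is an inlet and such a $j$ is an outlet, so the path contains a node $c\in C$. Replace it by the arcs $(i,c)$ and $(c,j)$ of $H$, omitting an arc whose ends coincide. This gives a flow $z$ in $H$, of no greater cost, that avoids the artificial arcs.

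Suppose that a cheapest flow $z'$ uses an artificial arc. In a conformal decomposition of $z-z'$ into cycles, some cycle traverses this arc backwards, and none traverses an artificial arc forwards. That cycle has negative length and improves $z'$, a contradiction.

(ii) Route the flow along the boundedly many shortest path trees, accumulating the amounts from the leaves. □

In particular, every satellite is incident with an arc of $H$.

## 3. The Parametric Transshipment Problem

Number the nodes of $H$ as $1,2,\dots$ with the hubs first and with $1\in P$. Let $\varepsilon>0$ be sufficiently small. Assign each arc of $H$ to an end $i$ that is a hub, taking the tail if both ends are hubs. If $j$ is the other end, add $j\varepsilon^i$ to the length of the arc.

Fix a set $R$ of *free* nodes with $1\in R\subseteq Q$ and $|R|\le t$. Fix real numbers $d'_j$, with $d'_j=d_j$ for all satellites. Let $W(R,d')$ be the affine space of demand vectors $w$ on $H$ with
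$$\sum_jw_j=0,\qquad w_j=d'_j+\varepsilon\quad(j\notin R).$$
We study the linear minimum cost flow problem on $H$ as $w$ ranges over this space. It has three properties.

(a) *No cycle, with its arcs counted with signs, has length zero.* If an arc of the cycle is assigned to $i$, the coefficient of $\varepsilon^i$ is $\pm j$, or $\pm j\pm j'$ with $j\ne j'$.

(b) *A nonempty node set $S$ disjoint from $R$ has a nonzero total demand, independent of $w$.* The coefficient of $\varepsilon$ in this demand is $|S|$.

(c) *The problem has an optimal solution for every $w$.* The demands of the satellites keep their signs, the hubs are completely connected, and the lengths are nonnegative.

For a spanning tree $T$, define the potential $v^T$ by $v_1=0$ and $v_j-v_i=l_{ij}$ for $(i,j)\in T$. Let $x^T(w)$ be the unique signed flow on $T$ with demand vector $w$. The tree is *dual feasible* if $v^T_j-v^T_i\le l_{ij}$ on all arcs. By (a) these inequalities are then strict outside $T$. We call $T$ *active* for $(R,d')$ if it is dual feasible and its *cell*
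$$\Pi_T=\{w\in W(R,d'):x^T(w)\ge0\}$$
is nonempty. By (c) the cells of the active trees cover $W(R,d')$. By complementary slackness, $x^T(w)$ is the only optimal flow when $T$ is active and $w\in\Pi_T$.

The next statement is a form of the classical maximum principle, or "no-gain property", of resistive networks (cf. [15]).

**PROPOSITION 2.** *If $T$ and $T'$ are active, then $\delta=v^T-v^{T'}$ attains its maximum at a free node.*

*Proof.* Let $S$ be the set of maximizers and suppose that $S\cap R=\emptyset$. By (b), $S$ has a fixed nonzero demand.

If this demand is positive, then $T'$, which carries a nonnegative flow, has an arc $(i,j)$ entering $S$. Hence $v^{T'}_j-v^{T'}_i=l_{ij}\ge v^T_j-v^T_i$, that is, $\delta_i\ge\delta_j$. This is impossible for $j\in S$, $i\notin S$.

If the demand is negative, then $T$ has an arc $(i,j)$ leaving $S$. The same computation gives $\delta_j\ge\delta_i$, which is again impossible. □

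This principle saves one factor $\mu$ for every $t$ edges of a tree.

**PROPOSITION 3.** *Consider a tree with at least one and at most $t$ marked nodes. Let $X$ be a set of real functions on its nodes, no two of which differ by a constant, and let $N\ge1$. Assume that:*

*(i) as $v$ ranges over $X$, the difference $v_j-v_i$ takes at most $\mu$ values on each edge $ij$, and more than one value on at most $N-1$ edges;*

*(ii) for all $v,v'\in X$, the function $v-v'$ attains its maximum at a marked node.*

*Then $|X|\le t^N\mu^{e(N,t)}$.*

*Proof.* We use induction on $N$. Subtract one member of $X$ from all members. Contract the edges on which the difference is now always zero, and mark a contracted node if it contains a marked node. The hypotheses are preserved, and the tree has $N'\le N$ nodes. If $N'\le t$, then $|X|\le\mu^{N'-1}=\mu^{e(N',t)}$ and we are done.

Otherwise mark further nodes until exactly $t$ are marked, and root the tree at an unmarked node. The edges joining the marked nodes $i$ to their parents $i^*$ are distinct. For $v\in X$ and marked $i$, let $\rho_i(v)$ be the rank of $v_i-v_{i^*}$, in increasing order, among the values of this difference. Thus $\rho(v)\in\{1,\dots,\mu\}^t$.

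If $\rho_i(v)<\rho_i(v')$ for all $i$, then $v-v'$ is smaller at every marked node than at its parent, contrary to (ii). So each line parallel to $(1,\dots,1)$ contains at most one rank vector. Each such line through a grid point contains a grid point with a coordinate equal to $1$. Hence there are at most $t\mu^{t-1}$ rank vectors.

The functions with a given rank vector satisfy the hypotheses with $N-t$ in place of $N$. Since $e(N,t)=t-1+e(N-t,t)$, the bound follows. □

The *core* of an active tree is obtained by deleting the satellites that are leaves; it corresponds to the "shoot" of [13]. Every satellite of the core has at least two neighbours in $C$, so there are at most $p-1$ of them. The core determines $v^T$ on the hubs. These values determine $v^T$ on the satellites by
$$v_j=\min_i(v_i+l_{ij})\ \text{ for a sink},\qquad v_j=\max_i(v_i-l_{ji})\ \text{ for a source}.\tag{1}$$
They therefore determine $T$, which is the set of tight arcs.

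**PROPOSITION 4.** *There are $O(\mu^{e(p,t)})$ active trees.*

*Proof.* In the core of an active tree, replace each satellite, with neighbours $i_1<\dots<i_b$, by the new edges $i_1i_2,\dots,i_1i_b$. The result is a tree on $Q$. The new edges form a forest on $C$, so there are at most $p-1$ of them.

Group the active trees according to their arcs between hubs and their new edges. The number of groups is bounded. Within a group, the potential difference on an arc between hubs is constant. On a new edge $ii'$, the difference $v_{i'}-v_i$ equals $l_{ij}-l_{i'j}$ for a satellite sink $j$, or $l_{ji'}-l_{ji}$ for a satellite source $j$. It thus takes at most $\mu$ values.

The restrictions of the potentials to $Q$ are distinct and vanish at node $1$. By Proposition 2 they satisfy the hypotheses of Proposition 3, with $N=p$ and with the free nodes marked. □

## 4. Algorithm for $WP(p,t,q)$

We must list the active trees without inspecting the other dual feasible trees. Let $T$ be active, and suppose that the flow on an arc $a\in T$ vanishes at some $w\in\Pi_T$. Both components of $T-a$ then have zero demand, so both contain free nodes by (b). In particular, $a$ belongs to the core.

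Let $S$ be the component containing the head of $a$. Some arc of $H$ leaves $S$, because the hubs are completely connected. Lower the potentials on $S$ uniformly until such an arc $a'$ becomes tight. This dual simplex *pivot* gives a dual feasible tree $T-a+a'$, whose cell contains $w$. It is the only dual feasible tree other than $T$ that contains $T-a$.

**PROPOSITION 5.** *Any two active trees are connected by pivots. Given one active tree, all of them can be visited in time $O(\mu^{e(p,t)}\log\mu)$.*

*Proof.* Let $w\in\Pi_T$, and let $Z$ be the set of arcs of $T$ with zero flow at $w$. By (b), every component of $T-Z$ contains a free node. By changing the free demands we can therefore give the signed flows on $Z$ arbitrary values. It follows that every cell has interior points in $W(R,d')$. It also follows that the points of cells at which two tree arcs have zero flow lie in finitely many affine subspaces of codimension two.

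Join two given cells by a segment that avoids these subspaces. The finitely many closed cells cover the segment. So the two cells are linked by a chain of distinct active trees in which consecutive cells share a point of the segment. At such a point both trees carry the same optimal flow, whose support omits at most one arc of each. They thus differ by a pivot.

To perform pivots quickly we use a device from algorithms for unbalanced transportation problems [1], [10]. For each ordered pair $i,i'\in C$, keep two balanced search trees of leaf satellites attached to $i$. One holds the sinks $j$, with key $l_{i'j}-l_{ij}$. The other holds the sources $j$, with key $l_{ji'}-l_{ji}$. Missing arcs count as infinitely long. Keep also the total demand of the leaf satellites at each hub, and the total unperturbed cost of the flow on their arcs.

The flows on the core are then available as affine functions of the free demands. Whether one of them vanishes somewhere on $\Pi_T$ is decided by a linear system of bounded size. The entering arc either joins two nodes of the core or corresponds to a smallest key. A pivot affects at most two satellites, so it can be performed or undone in time $O(\log\mu)$. A depth-first search, with the visited cores stored in another balanced search tree, takes the stated time by Proposition 4.

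Finally, $\varepsilon$ is treated symbolically. Every test asks for the sign, for small $\varepsilon$, of a polynomial of bounded degree, and takes bounded time. □

**PROPOSITION 6.** *A tree that is active for $(P,d)$ can be found in time $O(\mu^{e(p,t)}\log\mu)$.*

*Proof.* Take a shortest path tree from node $1$ on the hubs, and attach each satellite by an arc attaining (1). This tree is dual feasible. Put flow $|d_j|$ on the arc of satellite $j$, and flow $1$ on every other arc of the tree. Let $d'$ be the resulting demand vector. All these flows are positive, so the tree is active for $(\{1\},d')$.

Now treat the hubs $i\notin P$ in turn. The current tree is active for $(\{1,i\},d')$. Run the search of Proposition 5 until it reaches a cell containing the point with $w_i=d_i+\varepsilon$. Reset $d'_i=d_i$. The tree reached is active for $(\{1\},d')$ with the new $d'$.

After boundedly many rounds $d'$ agrees with $d$ on the nodes of $H$ outside $P$. The current tree is then active for $(P,d)$. □

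The optimal cost of the black part need not be a concave function of $w$, so we subdivide $W$ once more. A *sign region* is obtained by imposing, for each $S\subseteq B$, one of the conditions
$$\sum_{j\in S}(d_j-w_j)\ge0,\qquad \sum_{j\in S}(d_j-w_j)=0,\qquad\sum_{j\in S}(d_j-w_j)\le0 .$$
There are boundedly many sign regions. For a tree $T$ that is active for $(P,d)$, we return to the unperturbed data and define the polytope
$$\Omega_T=\{w\in W:\ |w_i|\le s\ (i\in P),\ \ x^T(w)\ge0,\ \ x^T(w)=0\text{ on artificial arcs}\}.$$
Write $g(u)$ for the cost of a flow $u$ on the black arcs.

**ALGORITHM 1.**

1. Construct $H$ and a tree that is active for $(P,d)$.
2. Visit all trees $T$ that are active for $(P,d)$. For each sign region $\Delta$ and each vertex $w$ of $\Omega_T\cap\Delta$, compute by send-and-split a cheapest black flow $u$ with demand vector $d-w$, if there is one. Retain the core, $w$ and $u$ for which $g(u)+l\cdot x^T(w)$ is least.
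3. Convert the retained $x^T(w)$ into a white flow in $G$, and return it together with $u$.

**THEOREM 1.** *For fixed $p,t\ge2$ and $q\ge0$, and arbitrary $h$ and $k$, Algorithm 1 solves $WP(p,t,q)$ with*
$$O\big(r\log r+n+\mu^{e(p,t)}(\log\mu+k\log k)\big)$$
*elementary operations and $O(k\mu^{e(p,t)})$ evaluations of the functions $g_a$.*

*Proof.* By Proposition 1(ii), each candidate in Step 2 represents a feasible flow of the recorded cost. We show that some candidate is optimal.

Let $x^*$ be an optimal flow whose support is a forest. Let $u^*$ be its black part, and let $w^*$ be the demand vector of its white part. Since $x^*$ decomposes into paths of total value $s$, we have $|w^*_i|\le s$.

Add $\varepsilon$ to $w^*$ at every node of $H$ outside $P$, and compensate at node $1$. One of the visited trees, say $T$, is optimal for these demands along a sequence $\varepsilon\to0$. In the limit, $x^T(w^*)\ge0$ and $T$ is dual feasible for the unperturbed lengths. So $x^T(w^*)$ is a cheapest flow in $H$. By Proposition 1(i), $w^*\in\Omega_T$, and $g(u^*)+l\cdot x^T(w^*)$ is at most the optimal cost.

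Let $\Delta$ be the sign region given by the signs at $w^*$, with equality imposed for every sum that vanishes at $w^*$. Let $F$ be the forest formed by all nodes of $G$ and the support of $u^*$. For $w\in\Delta$, each component of $F$ has total demand zero under $d-w$. Hence $F$ carries a unique signed flow $u(w)$ with demand vector $d-w$, and this flow is affine in $w$. Its value on an arc is one of the sums defining $\Delta$, and that sum is positive at $w^*$. Therefore $u(w)\ge0$ on $\Delta$.

The function $g(u(w))+l\cdot x^T(w)$ is concave on $\Omega_T\cap\Delta$. At some vertex it is thus no larger than at $w^*$. The candidate computed at that vertex is optimal.

Each polytope $\Omega_T\cap\Delta$ is described by boundedly many constraints on the demands of the ports, since the arcs of leaf satellites carry constant positive flows. Each tree therefore requires bounded work and boundedly many calls to send-and-split. The retained tree is recovered from its core by (1). The bounds now follow from Propositions 1, 4, 5 and 6. □

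*Remark.* The numbers used arise from sums of input data and of cost values by boundedly many arithmetic operations. For rational data their sizes stay polynomially bounded, so the algorithm is strongly polynomial.

## 5. Optimality of the Exponent

Counting cells does not by itself give a lower bound. We need many flows that are optimal simultaneously and differ on one particular black arc. We obtain them from a piecewise affine function that touches a quadratic at many points.

The function is built in layers, each of which makes many copies of the previous one. For a single parameter, nesting of this kind goes back to Zadeh [16] and was applied to parametric flows by Ruhe [9]. A related replication in several dimensions is used for neural networks in [7].

Fix $t\ge2$ and an integer $L\ge1$. Put $K=2tL+1$, $\gamma_i=K^{t+i}$ and $\Gamma_\nu=\gamma_1+\dots+\gamma_\nu$. Then $\gamma_i\gamma_j\ge\Gamma_t$ for $i,j\le t$. For $1\le\nu\le t$ and $v\in R^\nu$ define
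$$\Phi_\nu(v)=\min_\theta\frac12\sum_{i\le\nu}\gamma_i(v_i-\theta)^2=\frac12\sum_{i<j\le\nu}\frac{\gamma_i\gamma_j}{\Gamma_\nu}(v_i-v_j)^2 .$$
Call $v$ *centred* if $\sum\gamma_iv_i=0$. In that case the minimum is attained at $\theta=0$, and $\nabla\Phi_\nu(v)=(\gamma_iv_i)_i$. Let
$$A_\nu=\Big\{a\in\mathbb Z^\nu:\ \sum_ia_i=0,\ \ 0\le a_i<L\ \ (i\ge2)\Big\},\qquad|A_\nu|=L^{\nu-1}.$$
On $A_\nu$, all $|a_i|$ and $|a_i-a_j|$ are at most $tL$. By the uniqueness of balanced expansions in base $K$, the partial derivative
$$\partial_1\Phi_\nu(a)=\frac{\gamma_1}{\Gamma_\nu}\sum_{j\ge2}\gamma_j(a_1-a_j)$$
is injective on $A_\nu$. For $\nu=t$, its values on $A_t$ differ by at least $\gamma_1\gamma_2/\Gamma_t\ge1$.

For $0\le\beta\le1/2$ put
$$\omega_\beta(x)=\max\{bx-b^2/2+\beta|x-b|:\ b\in\mathbb Z,\ |b|\le tL\}.$$
This function is nonnegative, convex and piecewise affine, with at most $4tL+1$ breakpoints. We call any function on $R$ with these properties a *link*. If $b$ is an integer nearest to $x$, then
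$$\omega_\beta(x)\le bx-\frac{b^2}2+\beta|x-b|=\frac{x^2}2-\frac{(x-b)^2}2+\beta|x-b|,\tag{2}$$
with equality when $|b|\le tL$. To see this, let $\lambda=|x-b|$, and let $\lambda'$ be the distance from $x$ to another integer. Then $\lambda'\ge\lambda$ and $\lambda+\lambda'\ge1$. So the term for $b$ exceeds the other term by $(\lambda'-\lambda)\big((\lambda+\lambda')/2-\beta\big)\ge0$.

A *minorant of order $N$ on $R^\nu$* is a function $\Psi\le\Phi_\nu$ of the form
$$\Psi(v)=\min\Big\{\sum_{i<j\le N}\chi_{ij}(\pi_i-\pi_j):\ \pi\in R^N,\ (\pi_1,\dots,\pi_\nu)=v\Big\},\tag{3}$$
where the $\chi_{ij}$ are links. It is finite and convex. A *contact set* is a finite set of centred points on which $\Psi=\Phi_\nu$ and $\partial_1\Phi_\nu$ is injective. Adding a constant to all coordinates changes none of $\Psi$, $\Phi_\nu$, $\nabla\Phi_\nu$, so points can always be centred afterwards.

At a contact point $z$, every subgradient of $\Psi$ is a subgradient of $\Phi_\nu$. Consequently
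$$\Psi(y)\ge\Psi(z)+\sum_j\gamma_jz_j(y_j-z_j)\qquad\text{for all }y.\tag{4}$$

**PROPOSITION 7.** *Let $1\le\nu\le t$, and let $\Psi$ be a minorant of order $N$ on $R^\nu$ with a contact set $Z$. Then there is a minorant of order $N+t$ on $R^t$ with a contact set of size $L^{t-1}|Z|$.*

*Proof.* Put $\beta=1/(4t)$. Replacing $\Psi$ by $\rho^2\Psi(\cdot/\rho)$ and $Z$ by $\rho Z$, with $\rho>0$ small, we may assume that $|z_j|\le|\gamma_jz_j|\le\beta$ for all $z\in Z$ and all $j$.

Put $\kappa_{ij}=\gamma_i\gamma_j/\Gamma_t-\nu/t\ge0$. Let $\beta_{ij}=\beta$ for $i=j$, and $\beta_{ij}=0$ otherwise. For $v\in R^t$ and $y\in R^\nu$ define
$$E(v,y)=\sum_{i\le t}\sum_{j\le\nu}\omega_{\beta_{ij}}(v_i-y_j)+\sum_{i<j\le t}\kappa_{ij}\,\omega_0(v_i-v_j)+\Psi(y),$$
and let $\Psi'(v)=\min_yE(v,y)$. This function has the form (3) with $N+t$ variables.

For $a,\xi\in R^t$ with $\sum a_i=0$ we have $\sum_{i<j}(a_i-a_j)(\xi_i-\xi_j)=t\sum a_i\xi_i$. Therefore
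$$\nabla\Phi_t(a)\cdot\xi=\nu\sum_ia_i\xi_i+\sum_{i<j}\kappa_{ij}(a_i-a_j)(\xi_i-\xi_j).\tag{5}$$
For $\xi=a$, both sides equal $2\Phi_t(a)$.

Suppose in addition that $a$ is integral and that all $|\xi_i|$ and $|y_j|$ are at most $1/4$. Apply (2) to the terms of $E(a+\xi,y)$, with $b=a_i$ in the first sum and $b=a_i-a_j$ in the second. The terms $a_iy_j$ cancel because $\sum a_i=0$. Using (5) and $\Phi_t(a)+\nabla\Phi_t(a)\cdot\xi=\Phi_t(a+\xi)-\Phi_t(\xi)$, we obtain
$$E(a+\xi,y)\le\Phi_t(a+\xi)-\Phi_t(\xi)+\beta\sum_{j\le\nu}|\xi_j-y_j|+\Psi(y),\tag{6}$$
with equality when $a\in A_t$.

*We show that $\Psi'\le\Phi_t$.* It suffices to consider $v$ with $\sum v_i=0$. Write $v=a+\xi$, where $a_i$ is an integer nearest to $v_i$, and let $\lambda=\max|\xi_i|$.

If $\lambda\le2\beta$, then $\lambda\le1/4$ and $|\sum a_i|\le1/2$, so $\sum a_i=0$. Take $y=(\xi_1,\dots,\xi_\nu)$ in (6). Since $\Psi(y)\le\Phi_\nu(y)\le\Phi_t(\xi)$, we get $E(v,y)\le\Phi_t(v)$.

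If $\lambda>2\beta$, take $y=0$, where $\Psi(0)=0$. By (2), and by (5) with both vectors equal to $v$,
$$E(v,0)\le\Phi_t(v)-\frac\nu2\sum_{i\le t}\xi_i^2+\beta\sum_{j\le\nu}|\xi_j|\le\Phi_t(v)-\frac{\nu\lambda^2}2+\nu\beta\lambda\le\Phi_t(v).$$

*We exhibit the contact points.* Let $a\in A_t$, $z\in Z$ and $\xi=(z,0,\dots,0)\in R^t$. Then $\xi$ is centred and $\Phi_t(\xi)=\Phi_\nu(z)=\Psi(z)$. By (4),
$$\Psi(y)+\beta\sum_j|z_j-y_j|\ge\Psi(z).$$
Equality holds in (6) for all $y$ near $z$. Hence $z$ is a local, and thus a global, minimizer of the convex function $E(a+\xi,\cdot)$, and $\Psi'(a+\xi)=\Phi_t(a+\xi)$.

Finally, $\partial_1\Phi_t(a+\xi)=\partial_1\Phi_t(a)+\gamma_1z_1$. The first terms are at least $1$ apart for different $a$. The second terms are distinct for different $z$ and have absolute value less than $1/2$. So all $L^{t-1}|Z|$ values are distinct. □

**PROPOSITION 8.** *For $p\ge t$ there is a minorant of order $p$ on $R^t$ with a contact set of size $L^{e(p,t)}$.*

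*Proof.* Write $p=\nu+bt$ with $1\le\nu\le t$, so that $b=\lceil p/t\rceil-1$. By (2),
$$\sum_{i<j\le\nu}\frac{\gamma_i\gamma_j}{\Gamma_\nu}\,\omega_0(v_i-v_j)$$
is a minorant of order $\nu$ on $R^\nu$. The points of $A_\nu$, once centred, form a contact set. Apply Proposition 7 $b$ times, noting that $\nu=t$ if $b=0$. The resulting exponent is $\nu-1+b(t-1)=e(p,t)$. □

**THEOREM 2.** *Fix $p\ge t\ge2$. For every $k\ge t$ and every sufficiently large $m$ there is a network for $WP(p,t,1)$, with given demands and lengths, that has $k$ black arcs, $p-t+1$ sources, at most $m$ sinks, and the following property. Suppose that an algorithm learns the black costs only by evaluation and, for every admissible choice of these costs, returns an optimal flow with probability at least $2/3$. Then for some choice it makes $\Omega(km^{e(p,t)})$ evaluations in expectation.*

*For $t=2$ the same holds with $k=1$ and $p-1$ sources.*

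*Proof.* Take $\Psi$, with its representation (3) and its contact set $Z$, from Proposition 8.

*The white arcs.* Create nodes $F_1,\dots,F_p$. Each link $\chi_{ij}(x)$ is an affine function plus $O(L)$ terms $b\max\{x-\theta,0\}$ with $b>0$. For each such term create a sink of demand $b$. Give it an arc from $F_i$ of length $\theta^+=\max\{\theta,0\}$ and an arc from $F_j$ of length $\theta^-=\max\{-\theta,0\}$. Also join each $F_i$, by an arc of length $0$, to a private sink of demand $1$. There are $O(L)$ sinks, so we can take $L=\Omega(m)$.

Let $D(\pi)=\sum_fd_f\max_i(\pi_i-l_{if})$, where $f$ runs over the sinks, $F_i$ runs over the nodes joined to $f$, and $l_{if}$ is the length of the joining arc. Since
$$\max\{\pi_i-\theta^+,\pi_j-\theta^-\}=\max\{\pi_i-\pi_j-\theta,0\}+\pi_j-\theta^-,$$
there are $\sigma\in R^p$ and $c_0\in R$ such that
$$D(\pi)=\sum_{i<j}\chi_{ij}(\pi_i-\pi_j)+\sigma\cdot\pi-c_0 .$$
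By linear programming duality, the least cost of serving the sinks when each $F_i$ ships exactly $y_i$ is $\sup_\pi\{y\cdot\pi-D(\pi)\}$. The supremum is infinite exactly when no such shipment exists. For $y=\sigma$ it is finite, because links are nonnegative. The private sinks then force $\sigma_i\ge1$.

For $i>t$, make $F_i$ a source of supply $\sigma_i$. Suppose that $F_1,\dots,F_t$ ship the amounts $u_i=\sigma_i+\eta_i$, where $\sum\eta_i=0$. By (3), the least white cost is
$$c_0+\sup_{v\in R^t}\{\eta\cdot v-\Psi(v)\}\ \ge\ c_0+\sum_{i\le t}\frac{\eta_i^2}{2\gamma_i}.\tag{7}$$
The inequality follows from $\Psi\le\Phi_t$ at the centred point $v_i=\eta_i/\gamma_i$. By (4), equality holds when $\eta_i=\gamma_iz_i$ for some $z\in Z$. In particular these $L^{e(p,t)}$ shipments exist. Their amounts $u_1$ are distinct. Owing to the private sinks, they lie strictly between $0$ and $s_0=\sigma_1+\dots+\sigma_t$. Let $Y$ be the set of these amounts.

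*The black arcs.* Add a source $F_0$ of supply $s_0$. Join it by one black arc to each of $F_2,\dots,F_t$, and by $k'=k-t+1$ parallel black arcs to $F_1$. The inlets are $F_1,\dots,F_p$, the ports are $F_1,\dots,F_t$, and $F_0$ is the only black terminal. Give each black arc entering $F_i$ the cost
$$g_i(x)=s_0x-\frac{(x-\sigma_i)^2-\sigma_i^2}{2\gamma_i}\qquad(0\le x\le s_0),$$
continued as a constant for $x\ge s_0$. These costs are admissible, and they are strictly concave on $[0,s_0]$.

Since $g_1$ is subadditive, splitting $u_1$ among the parallel arcs saves nothing. By (7), every feasible flow therefore costs at least
$$c^*=c_0+s_0^2+\sum_{i\le t}\frac{\sigma_i^2}{2\gamma_i}.$$
Moreover, for each parallel arc $a$ and each $y\in Y$, some feasible flow of cost $c^*$ has $x_a=y$.

*Counting evaluations.* Choose pairwise disjoint closed intervals $I_y\subset(0,s_0)$, $y\in Y$, with $y$ interior to $I_y$. For a pair $(a,y)$, modify the instance by replacing the cost of $a$ on $I_y$ with its chord. The new cost is admissible and is strictly smaller at $y$. So the new optimum is less than $c^*$, and every optimal flow has $x_a\in I_y$.

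Run the algorithm on the original and on the modified instance with the same random choices. If the first run neither evaluates the cost of $a$ in $I_y$ nor returns a flow with $x_a\in I_y$, then the second run is identical to it and fails. Hence, on the original instance, one of these two events has to occur with probability at least $2/3$. An evaluation accounts for at most one pair $(a,y)$, and the output accounts for at most $k'$ pairs. The expected number of evaluations is thus at least
$$\tfrac23k'L^{e(p,t)}-k'=\Omega(km^{e(p,t)}).$$

*One black arc.* Let $t=2$. Omit $F_0$, make $F_2$ a source of supply $s_0$, and add $s_0$ to the length of every white arc leaving $F_2$. Insert the single black arc $(F_2,F_1)$, with cost
$$s_0x-\Big(\frac1{2\gamma_1}+\frac1{2\gamma_2}\Big)\big((x-\sigma_1)^2-\sigma_1^2\big)\qquad(0\le x\le s_0),$$
again continued as a constant. Now $\eta=(x-\sigma_1,\sigma_1-x)$, and the added lengths contribute $s_0(s_0-x)$. By (7), the total cost is bounded below by a constant that is attained for every $x\in Y$. The preceding count applies with $k'=1$. □

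*Remark.* If $t>p$, then $e(p,t)=e(p,p)$ and $WP(p,t,1)$ contains $WP(p,p,1)$. The number of evaluations in Theorem 1 thus has the optimal order for all $p,t\ge2$, $q\ge1$ and $k\ge t$.

**COROLLARY 1.** *For fixed $h$ and $k$, $FP(h;k)$ can be solved with $O(r\log r+n+m^{e}\log(m+1))$ elementary operations and $O(m^{e})$ evaluations, where $e=e(h+k,2k)$. If the black costs are accessible only by evaluation, then $FP(h;1)$ requires $\Theta(m^{\lceil h/2\rceil})$ evaluations in the worst case, and $FP(h;k)$ with $k\ge2$ requires $\Omega(m^{e(h+k-1,k)})$.*

*Proof.* Apply Theorem 1 with $p=h+k$ and $t=q=2k$. For $k=1$ apply Theorem 2 with $p=h+1$ and $t=2$, noting that $e(h+1,2)=\lceil h/2\rceil$. For $k\ge2$ apply it with $p=h+k-1$ and $t=k$. □

## 6. Conclusion

The uncapacitated MCCNFP remains strongly polynomially solvable with arbitrarily many sources and nonlinear arcs, provided that the width and the numbers of ports and black terminals are fixed. When the concave costs are given by evaluation and at least one black terminal is allowed, the exact exponent of the number of terminals is $p-\lceil p/t\rceil$.

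Two questions remain. First, in terms of $h$ and $k$ alone we have determined the exponent only for $k=1$. For $k\ge2$, Corollary 1 places it between $\lfloor(1-1/k)(h+k-1)\rfloor$ and $\lfloor(1-1/(2k))(h+k)\rfloor$, and for $h\le k$ the upper value equals that of [13]. Second, Theorem 2 does not apply to costs given by explicit formulas, and particular families of such costs may admit faster algorithms.
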